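# When are empirical likelihood regions for a Fréchet mean convex?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical likelihood (EL) confidence regions for a Euclidean mean are convex, whatever the data. EL has recently been extended to Fréchet means on manifolds and open books, and we determine where this property survives. We prove that a complete CAT(0) space has geodesically convex EL regions, for all samples and levels, if and only if it is a real tree or a convex subset of a Hilbert space. On a Riemannian manifold the property fails in every small ball that is not flat, even on the sphere. Changing the loss function cannot restore it on an open book of dimension at least two, and can restore it on a manifold of dimension at least three only under constant curvature. The failure also occurs for typical samples: for a half-sticky mean on a two-dimensional open book, the 95% region is non-convex with an explicit limiting probability between 0.49 and 0.99. The regions are nevertheless always contractible.

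## 1 Introduction

### 1.1 Background and motivation

One reason for using empirical likelihood is that the data determine the shape of the confidence region. For a mean in $\mathbb R^p$ that shape is always convex, and for a continuous function of a mean it is connected (Hall and La Scala, 1990; Owen, 2001). Convexity means that a value lying between two plausible values is itself plausible. It also allows the region to be computed by line searches from the sample mean.

EL has now been developed for the Fréchet mean on Riemannian manifolds by Kurisu and Otsu (2026), and on open books by Bharath et al. (2024). The latter authors single out convexity as an attraction of the Euclidean theory, and display branching, but still convex, regions on the 3-spider. Their Lemma B.2 states that the log EL ratio is concave on the open book. Their argument gives concavity on each stratum, but we shall see that concavity fails across the spine. This raises the question of which spaces have convex EL regions.

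The closest earlier work concerns the set of *all* weighted Fréchet means of finitely many points, which is the limit of the EL regions as the level tends to infinity. Kleiner (1999) used this set to develop dimension theory under upper curvature bounds. It is compact and path-connected, and examples show that it need not be convex (Nye et al., 2017; Goodwin et al., 2024). On manifolds, its convexity is tied to the existence of totally geodesic submanifolds (Pennec, 2018), which generic metrics lack (see Lytchak and Petrunin, 2022).

These results do not settle the question. In a hyperbolic space or an open hemisphere, for instance, the set of all weighted means is the convex hull of the data, so it presents no obstruction. We are not aware of any earlier classification.

### 1.2 Contributions

Our main result, Theorem 3.1, classifies the Hadamard spaces with convex EL regions. Convexity is evident in two cases: in flat spaces, where the mean is linear in the weights, and in trees, where every connected set is convex. We prove that there are no other cases. No smoothness, polyhedral structure, local compactness or finite dimension is assumed.

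Theorem 3.2 gives the classification for Riemannian manifolds, with curvature of either sign. Theorem 3.3 considers whether a different definition of the mean would help.

We then return to the open book, and in Theorem 4.1 compute the limiting probability of a non-convex region at any fixed level. Proposition 5.1 shows that the regions, although non-convex, have no holes. Definitions and quoted results are in Appendix A, and proofs are in Appendix B.

## 2 Empirical likelihood for the Fréchet mean

### 2.1 Background

Throughout, $(M,d)$ is either a Hadamard space (a complete CAT(0) space) or a small ball in a smooth Riemannian manifold, as defined in Appendix A.2. A set is *convex* if it contains the geodesic $[x,y]$ between any two of its points.

Given $x_1,\dots,x_n\in M$ and $w$ in the probability simplex $\Delta_n$, the function
$$Q_w(x)=\sum_{i=1}^n w_i\,d(x,x_i)^2$$
has a unique minimiser $b(w)$, which is continuous in $w$. Uniform weights give the sample Fréchet mean $\bar x_n$. The EL ratio is
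$$\mathcal R_n(x)=\sup\Big\{\prod_{i=1}^n nw_i : w\in\Delta_n,\ b(w)=x\Big\},\qquad \sup\emptyset=0 .$$
The constraints used by Bharath et al. (2024) and Kurisu and Otsu (2026) are the first-order conditions for $b(w)=x$, so this agrees with their definitions in our setting.

Put $\Lambda(w)=-2\sum_i\log(nw_i)$. For $0\le c<\infty$ the set $K_n(c)=\{w\in\Delta_n:\Lambda(w)\le c\}$ is compact and convex. The *EL region* of level $c$ is
$$\mathcal C_n(c)=\{x:-2\log\mathcal R_n(x)\le c\}=b(K_n(c)). \tag{2.1}$$

### 2.2 An example on the open book

The open book of dimension $p$ consists of $\ell\ge3$ copies, called pages, of $\{(h,u):h\ge0,\ u\in\mathbb R^{p-1}\}$, glued along the spine $\{h=0\}$. Write $(h,u)_k$ for a point of page $k$. The folding map $F_k$ sends $(h,u)_k$ to $(h,u)$, and sends $(h,u)_j$ to $(-h,u)$ for $j\ne k$.

Let $\sum_i w_iF_k(x_i)=(h_k(w),u(w))$. At most one $h_k(w)$ is positive, and
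$$b(w)=\begin{cases}(h_k(w),u(w))_k&\text{if }h_k(w)>0,\\ (0,u(w))&\text{if no }h_k(w)\text{ is positive}\end{cases} \tag{2.2}$$
(Hotz et al., 2013). Take $p=2$ and
$$x_1=(1,0)_1,\qquad x_2=(1,0)_2,\qquad x_3=(1,1)_3. \tag{2.3}$$
Then $\bar x_3=(0,\tfrac13)$, and the weighted means in the interior of page 3 are the points $(2w_3-1,w_3)_3$ with $w_3>\frac12$. Hence
$$\mathcal R_3\big((0,\tfrac13)\big)=1,\qquad \mathcal R_3\big((\tfrac16,\tfrac12)_3\big)=0,\qquad \mathcal R_3\big((\tfrac13,\tfrac23)_3\big)=\tfrac12 .$$
The second point is the midpoint of the other two. Thus for $c\ge2\log2$ the region is not convex, nor even star-shaped about the sample mean.

**Remark 2.1.** The example does not affect Proposition 4.1 of Bharath et al. (2024), where their Lemma B.2 is invoked. That proposition needs only concavity of the objective as a function of the weights.

## 3 Spaces with convex confidence regions

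### 3.1 Hadamard spaces

**Theorem 3.1 (Convexity on Hadamard spaces).** *For a Hadamard space $M$ the following are equivalent.*

*(i) $\mathcal C_n(c)$ is convex for every sample and every $c$.*

*(ii) $\mathcal C_n(c)$ is convex for every sample with at most three distinct values and every $c$.*

*(iii) $M$ is a real tree, or is isometric to a closed convex subset of a Hilbert space.*

*Moreover, $\log\mathcal R_n$ is concave along geodesics for every sample if and only if $M$ is isometric to a closed convex subset of a Hilbert space.*

In particular, spiders are the only open books with convex regions. Among the treespaces of Billera et al. (2001), convexity fails from dimension two onwards.

The proof uses samples that consist mostly of copies of one point. A comparison inequality shows that convexity of the resulting regions forces certain triangles to be flat. That inequality requires exact right angles, which a singular space need not provide. To obtain them we pass twice to tangent cones, where the possible obstruction turns out to be a two-dimensional open book. The configuration (2.3) then excludes it.

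### 3.2 Riemannian manifolds

The comparison inequality is unavailable in positive curvature, so we use a different mechanism. Distinct weightings can have the same mean on the boundary of a region. Each contributes a hypersurface through that point, and convexity forces these hypersurfaces to be tangent.

**Theorem 3.2 (Convexity on manifolds).** *Let $M$ be a small ball in a Riemannian manifold of dimension at least two. Then $\mathcal C_n(c)$ is convex for every sample from $M$ and every $c$ if and only if the curvature vanishes on $M$.*

**Remark 3.1.** The ties in our samples are inessential. The region depends continuously on the data in Hausdorff distance, so non-convexity persists under small perturbations. The levels used in the proofs may be large, however, and Theorems 3.1 and 3.2 make no assertion about a prescribed $c$.

### 3.3 Other loss functions

For the mean direction on the sphere, studied by Fisher et al. (1996), data in an open hemisphere do give convex EL regions. One might therefore attribute the failure to the squared distance.

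Call a loss $L:M\times M\to\mathbb R$ *admissible* if it satisfies two conditions:

- each $L(\cdot,y)$ is continuous and is minimised at $y$;
- for every sample, $\sum_iw_iL(\cdot,x_i)$ has a unique minimiser $b_L(w)$, continuous in $w$.

The EL regions of $L$ are the sets $b_L(K_n(c))$.

**Theorem 3.3 (Arbitrary losses).**

*(i) On an open book or a phylogenetic treespace of dimension at least two, every admissible loss has a non-convex EL region for some sample of size three.*

*(ii) A small ball in a Riemannian manifold of dimension at least three carries an admissible loss whose EL regions are all convex if and only if it has constant sectional curvature.*

Part (ii) excludes Kendall's shape spaces of four or more planar landmarks, and the positive definite matrices of order at least two with the affine-invariant metric. Its proof reduces to Cartan's axiom of planes, and extends an observation made by Pennec (2018) for the squared distance. We leave open the corresponding question for surfaces.

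## 4 Asymptotic results on the open book

On the open book, non-convexity occurs at conventional levels and persists in large samples. Let $x_1,x_2,\dots$ be i.i.d. with finite second moment. Their Fréchet mean is *half-sticky* on page $k$ if the first coordinate of $F_j(x_1)$ has mean zero for $j=k$ and negative mean for $j\ne k$.

Let $\Omega$ be the covariance matrix of $F_k(x_1)=(h,u)$, and let
$$\rho=\big(\Omega_{hu}\Omega_{uu}^{-1}\Omega_{uh}/\Omega_{hh}\big)^{1/2}$$
be the multiple correlation of $h$ with $u$. Write $\Phi$ for the standard normal distribution function.

**Theorem 4.1 (Probability of non-convexity).** *Suppose that $p\ge2$, that the mean is half-sticky, and that $\Omega$ is positive definite. Then for every $c>0$,*
$$\lim_{n\to\infty}\operatorname{pr}\big[\mathcal C_n(c)\text{ is not convex}\big]=\Phi(\sqrt c)+\Phi(\rho\sqrt c)-1 .$$

**Remark 4.1.** For $p=2$ and the 95% point $c=5.99$ of $\chi^2_2$, the limit is $0.49$, $0.88$ and $0.98$ for $\rho=0$, $0.5$ and $0.9$, respectively.

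**Remark 4.2.** The limiting region is obtained from an ellipsoid by flattening the part beyond the spine onto the spine. It is non-convex when the flattened part extends beyond the base of the cap that remains in the page.

## 5 Topology of the confidence regions

A weaker consequence of convexity survives in all the spaces considered here.

**Proposition 5.1 (Contractibility).** *Every region $\mathcal C_n(c)$ admits a strong deformation retraction $\Gamma$ onto $\bar x_n$ such that $\mathcal R_n(\Gamma(x,s))\ge\mathcal R_n(x)$ for all $x$ and $s$. The same holds for every admissible loss.*

The underlying reason is that $b$ has convex fibres, a principle familiar from the theory of cell-like maps (Lacher, 1977). Our proof builds the retraction directly by replacing the constraint with a penalty, in the spirit of penalised EL (Bartolucci, 2007).

## Appendix A: Definitions and properties

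### A.1 Hadamard spaces

We abbreviate Bridson and Haefliger (1999) to BH. Write $\angle_z(x,y)$ for the Alexandrov angle and $\tilde\angle_z(x,y)$ for the Euclidean comparison angle.

A triangle is *flat* if its convex hull is isometric to that of its comparison triangle. It is a *tripod* if its three sides have a common point, called the centre. It is *proper* if its vertices do not lie on one geodesic. A triangle that is not proper is both flat and a tripod. A Hadamard space is a *real tree* if all its triangles are tripods. Connected subsets of a real tree are convex.

**(A1)** Weighted means lie in every closed convex set containing the data. They satisfy Jensen's inequality $g(b(w))\le\sum_iw_ig(x_i)$ for continuous convex $g$ (Sturm, 2003, Section 6).

**(A2)** Angles satisfy the triangle inequality, and $\angle\le\tilde\angle$. A triangle with one angle equal to its comparison angle is flat (BH, II.2.9). If $z\neq o$ is the point of a closed convex set nearest to $o$, then $\angle_z(o,y)\ge\pi/2$ for every other point $y$ of the set (BH, II.2.4).

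**(A3)** The right derivative of $d(\cdot,a)$ along a unit-speed geodesic leaving $z\ne a$ is minus the cosine of the angle between that geodesic and $[z,a]$. This first variation formula also holds in CAT(1) spaces when $d(z,a)<\pi$ (BH, II.3.6).

**(A4)** At a point $z$ of a CAT(0) or CAT(1) space $X$, the completed space of directions $\Sigma_zX$ is CAT(1). The Euclidean cone over it is the tangent cone $T_zX$, a Hadamard space (BH, II.3.19). Let $T$ be the cone over a CAT(1) space $\Sigma$, and view $\Sigma$ as its unit sphere. The cone metric gives $T_\xi T=\mathbb R\times T_\xi\Sigma$ for $\xi\in\Sigma$. Geodesics of $\Sigma$ shorter than $\pi$ span flat sectors in $T$.

**(A5)** The geometric dimension of a space $X$ with curvature bounded above is $0$ if $X$ is discrete, and is $1+\sup_z\dim\Sigma_zX$ otherwise. It equals the supremum of the topological dimensions of the compact subsets of $X$ (Kleiner, 1999, Theorem A).

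### A.2 Small balls

A *small ball* is an open, strongly convex geodesic ball, of radius less than the injectivity radius at its centre, with the following properties. The function $d^2$ is smooth on it, each $d(\cdot,a)^2$ with $a$ in the ball has positive definite Hessian on it, and weighted means of its points are unique and lie in it. All sufficiently small balls about a point qualify (Karcher, 1977; Afsari, 2011). The mean is then the unique solution in the ball of $\sum_iw_i\log_xx_i=0$, and is smooth in $w$.

For small $v\in T_zM$, let $H(v)$ be the Hessian at $z$ of $\frac12d(\cdot,\exp_zv)^2$. It is a symmetric operator satisfying
$$H(v)v=v,\qquad H(v)=I-\tfrac13\mathrm{Rm}(\cdot,v)v+O(|v|^3), \tag{A.1}$$
where $\mathrm{Rm}$ is the curvature tensor.

## Appendix B: Proofs

### B.1 Two consequences of convexity

For data $o,a_1,\dots,a_m$ with weights $w_0,w_1,\dots,w_m$, and for $0<t\le1$, define the compact set
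$$D_t(o;a_1,\dots,a_m)=\{b(w):w_0\ge1-t\}.$$

**Lemma B.1.** *If all EL regions of samples with values in $\{o,a_1,\dots,a_m\}$ are convex, then $D_t(o;a_1,\dots,a_m)$ is convex.*

*Proof.* Let $t<1$. Take $N$ copies of $o$ and one copy of each $a_j$, so that $n=N+m$, and put $c_N=-2N\log(1-t)$. For a given total weight $w_0$ on the copies of $o$, the likelihood is greatest when they share it equally. Hence $\mathcal C_n(c_N)=b(J_N)$, where
$$J_N=\Big\{w:\ \log\frac{nw_0}{N}+\frac1N\sum_{j=1}^m\log(nw_j)\ge\log(1-t)\Big\}.$$

Since $\log(nw_j)\le\log n$, we have $w_0\ge1-t-o(1)$ uniformly on $J_N$. Conversely, every $w$ with positive entries and $w_0>1-t$ lies in $J_N$ for large $N$. Thus $J_N\to\{w:w_0\ge1-t\}$ in Hausdorff distance, and $\mathcal C_n(c_N)\to D_t$.

Geodesics depend continuously on their endpoints, so a compact Hausdorff limit of convex sets is convex. Letting $t\uparrow1$ gives the remaining case. ∎

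The embedding in part (a) of the next lemma is the one used by Kleiner (1999) for barycentric simplices.

**Lemma B.2.**

*(a) For any admissible loss and any three data points, $b_L(\Delta_3)$ is homeomorphic to a compact subset of $\mathbb R^2$.*

*(b) No convex set containing the points (2.3) is homeomorphic to a subset of $\mathbb R^2$.*

*Proof.* (a) Put $\Psi(x)=\big(L(x,x_1)-L(x,x_3),\,L(x,x_2)-L(x,x_3)\big)$. Suppose that $x=b_L(w)$ and $x'=b_L(w')$ have the same image. Then $\gamma=L(x,x_i)-L(x',x_i)$ does not depend on $i$.

Averaging with weights $w$ gives $\gamma\le0$, and averaging with $w'$ gives $\gamma\ge0$. So $x'$ is also a minimiser for $w$, and $x'=x$. Hence $\Psi$ is a continuous injection on the compact set $b_L(\Delta_3)$.

(b) The geodesics $[x_1,x_2]$ and $[x_1,x_3]$ cross the spine at $0$ and $\frac12$. The set therefore contains three solid triangles, in different pages, with common base $[0,\frac12]$. Two of them form a disc with the spine point $\frac14$ in its interior. By invariance of domain, an embedding in $\mathbb R^2$ would map this disc onto a neighbourhood of the image of that point. Nearby points of the third triangle then contradict injectivity. ∎

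### B.2 Proof of Theorem 3.1

Say that a Hadamard space has *property (D)* if all its sets $D_t(o;a,a')$ are convex. By Lemma B.1, (ii) implies (D). The next five lemmas determine the triangles in a space with this property.

**Lemma B.3.** *Property (D) passes to closed convex subsets and to tangent cones.*

*Proof.* The first assertion follows from (A1).

For the second, let $M_\omega$ be an ultralimit of the pointed spaces $(M,kd,z)$ as $k\to\infty$. It is a Hadamard space (BH, II.3.10). By the definition of angle, sending the vector of length $r$ along a unit-speed geodesic $\gamma$ from $z$ to the sequence $(\gamma(r/k))_k$ embeds $T_zM$ isometrically in $M_\omega$. The image is complete and geodesic, hence closed and convex. It therefore suffices to treat $M_\omega$.

Represent three points of $M_\omega$ by sequences, and let $b_k$ be the mean map of their $k$th terms. If $w^k$ has ultralimit $w$, then $(b_k(w^k))_k$ represents $b(w)$, because the minimising inequality passes to the limit.

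Now let $w_0,w_0'\ge1-t$. By (D), the midpoint of $b_k(w)$ and $b_k(w')$ is $b_k(w^k)$ for some $w^k$ with $w^k_0\ge1-t$. Taking ultralimits shows that the compact set $D_t\subset M_\omega$ is closed under taking midpoints. Hence it is convex. ∎

In Lemmas B.4 to B.7, $M$ has property (D).

**Lemma B.4.** *Let $0<t<1$, and let $y\in[o,a]$ and $y'\in[o,a']$ satisfy $d(o,y)=t\,d(o,a)$ and $d(o,y')=t\,d(o,a')$. Suppose that $z\ne o$ is an interior point of $[y,y']$ with*
$$\angle_z(o,y)=\angle_z(o,y')=\pi/2 .$$
*Then the triangle $(o,z,a)$ is flat and $d(o,y)^2=d(o,z)^2+d(z,y)^2$. The same holds with $a',y'$ in place of $a,y$.*

*Proof.* The right angle ensures that $o,y,a,z$ are distinct. Consider the comparison angles
$$\zeta=\tilde\angle_z(o,y),\qquad\theta=\tilde\angle_z(y,a),\qquad\beta=\tilde\angle_y(z,o),\qquad\beta'=\tilde\angle_y(z,a).$$
By (A2), $\zeta\ge\pi/2$, so $\beta<\pi/2$. Also $\beta+\beta'\ge\angle_y(o,a)=\pi$. It follows that $\beta'>\pi/2$, $\theta<\pi/2$ and $\sin\beta'\le\sin\beta$. Since $\angle_z(o,a)\le\pi/2+\theta$, the sine rule gives
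$$\begin{aligned}-d(z,a)\cos\angle_z(o,a)&\le d(z,a)\sin\theta=d(y,a)\sin\beta'\\&\le d(y,a)\sin\beta=\frac{1-t}{t}\,d(z,o)\sin\zeta\le\frac{1-t}{t}\,d(z,o).\end{aligned}\tag{B.1}$$
The same inequality holds for $a'$.

The points $y=b(1-t,t,0)$ and $y'=b(1-t,0,t)$ lie in $D_t(o;a,a')$. By (D), $z=b(w_0,w_1,w_2)$ with $w_0\ge1-t$. If $w_1=0$, then $z\in[o,a']$ and $\angle_z(o,y')\in\{0,\pi\}$, which is excluded. Thus $w_1>0$, and likewise $w_2>0$.

Since $z$ minimises $Q_w$, first variation towards $o$, followed by (B.1), gives
$$\begin{aligned}0&\ge w_0d(z,o)+w_1d(z,a)\cos\angle_z(o,a)+w_2d(z,a')\cos\angle_z(o,a')\\&\ge\frac{w_0-(1-t)}{t}\,d(z,o)\ge0 .\end{aligned}$$
So equality holds throughout (B.1). This means that $\zeta=\pi/2$, $\beta+\beta'=\pi$ and $\angle_z(o,a)=\zeta+\theta$.

The first equality is the Pythagorean identity. By the second, the comparison triangles of $(o,z,y)$ and $(y,z,a)$ fit together to form that of $(o,z,a)$. The third then says that $\angle_z(o,a)=\tilde\angle_z(o,a)$, and flatness follows from (A2). ∎

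**Lemma B.5.** *Let $P$ be the convex hull of a proper flat triangle with vertex $e$. There is no point $a\ne e$ such that $e\in[x,a]$ for all $x\in P$.*

*Proof.* Suppose that there is. Choose $o$ in the interior of $P$, and choose $a'\in P$, $a'\neq o$, with $[o,a']$ perpendicular to $[o,e]$. For small $t$, the points $y,y'$ of Lemma B.4 lie in $P$ and form a Euclidean triangle with a right angle at $o$. Let $z$ be the foot of the perpendicular from $o$ to its hypotenuse.

By Lemma B.4, $(o,z,a)$ is flat. Its angle at $a$ is zero, since both sides from $a$ pass through $e$. Hence
$$d(o,z)=|d(a,o)-d(a,z)|=|d(e,o)-d(e,z)|.$$
This puts $z$ on the line through $e$ and $o$ in $P$. That line meets the hypotenuse only at $y\neq z$, a contradiction. ∎

**Lemma B.6.** *Let $z$ be an interior point of a geodesic $[y,y']$, and let $o\ne z$. Put $\alpha=\angle_z(o,y)$ and $\alpha'=\angle_z(o,y')$. Then either $\alpha+\alpha'=\pi$ or $\alpha=\alpha'=\pi$.*

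*Proof.* We always have $\alpha+\alpha'\ge\pi$. If the conclusion fails, we may assume that $\alpha+\alpha'>\pi$ and $0<\alpha<\pi$.

The set $N=D_1(o;y,y')$ is compact and convex, and contains $o,y,y',z$. By Lemma B.2(a) and (A5), its geometric dimension is at most two. Put $\Sigma=\Sigma_zN$. For each $\xi\in\Sigma$ the CAT(1) space $\Sigma_\xi\Sigma$ is then discrete, so its distinct points are at distance $\pi$.

By (A4), $T_\xi(T_zN)$ therefore consists of half-planes glued along a line, one for each point of $\Sigma_\xi\Sigma$. This space has property (D) by Lemma B.3. If it had three pages, the set $D_1$ of the points (2.3) would be convex and planar, contrary to Lemma B.2. Thus *there are at most two directions at each point of $\Sigma$*.

Let $\xi:[0,\alpha]\to\Sigma$ be the unit-speed geodesic from the direction of $y$ to that of $o$. Let $\eta$ be the direction of $y'$, and put $f(s)=\angle(\xi(s),\eta)$. Then $f(0)=\pi$, $f(\alpha)=\alpha'$ and $f(s)\ge\pi-s>0$.

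If $0<s<\alpha$ and $f(s)<\pi$, the geodesic from $\xi(s)$ to $\eta$ starts in the forward or the backward direction of $\xi$, since there is no other. By (A3), $f$ is differentiable at $s$ with $f'(s)=\pm1$. By Darboux's theorem, $f'$ is constant on each component of $\{s\in(0,\alpha):f(s)<\pi\}$.

At the left end of such a component $f=\pi$. So the constant is $-1$, and the component extends to $\alpha$. Consequently
$$f(s)=\pi-\max(s-s_0,0)$$
for some $s_0\in[0,\alpha]$. Evaluating at $\alpha$ gives $s_0=\alpha+\alpha'-\pi>0$.

The arc $\xi([0,s_0])$ spans a flat sector in $T_zN$. Since $f=\pi$ on this arc, every geodesic from the sector to $\eta$ passes through the apex. This contradicts Lemma B.5, applied in $T_zN$. ∎

**Lemma B.7.** *Every triangle in $M$ is flat or a tripod.*

*Proof.* Let $(o,a,a')$ be proper, with $[a,a']$ a longest side. For $0<t\le1$, let $y_t,y_t'$ be the points at fraction $t$ along $[o,a]$ and $[o,a']$. Let $z_t$ be the point of $[y_t,y_t']$ nearest to $o$.

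We have $z_1\ne o$. If $z_1=a$, then (A2) gives $\tilde\angle_a(o,a')\ge\pi/2$, so $d(o,a')>d(a,a')$, a contradiction. Similarly $z_1\neq a'$. Continuity of geodesics and uniqueness of nearest points give $z_t\to z_1$ as $t\uparrow1$. So for $t$ near $1$, $z_t$ differs from $o$ and is interior to $[y_t,y_t']$.

By (A2) and Lemma B.6, the angles $\angle_{z_t}(o,y_t)$ and $\angle_{z_t}(o,y_t')$ are both $\pi$ or both $\pi/2$. One alternative holds along a sequence $t\uparrow1$.

In the first case $z_t\in[o,y_t]\cap[o,y_t']$. In the limit $z_1$ lies on all three sides, and the triangle is a tripod.

In the second case, Lemma B.4 gives in the limit
$$d(o,a)^2=d(o,z_1)^2+d(z_1,a)^2,\qquad d(o,a')^2=d(o,z_1)^2+d(z_1,a')^2 .$$
Thus the comparison triangles of $(o,z_1,a)$ and $(o,z_1,a')$ are right-angled and fit together to form that of $(o,a,a')$. Since $\angle_{z_1}(o,a)\ge\pi/2=\tilde\angle_{z_1}(o,a)$, the triangle $(o,z_1,a)$ is flat. Therefore $\angle_a(o,a')=\tilde\angle_a(o,z_1)=\tilde\angle_a(o,a')$, and $(o,a,a')$ is flat. ∎

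*Proof of Theorem 3.1.* Clearly (i) implies (ii). For a convex subset of a Hilbert space $b$ is linear, so $\log\mathcal R_n$ is concave. In a real tree, the regions are connected by (2.1), and hence convex. So (iii) implies (i).

Assume (ii), so that (D) holds. We show that proper tripods and proper flat triangles cannot coexist, and then identify the space.

*Step 1: no segment is a side of both a proper tripod and a proper flat triangle.* If $(o,a,a')$ is flat and $\gamma$ parametrises $[a,a']$ by arc length, then
$$s\mapsto d(o,\gamma(s))^2-s^2\ \text{ is affine}. \tag{B.2}$$
This is a closed condition on the vertices, and it fails for a proper tripod. By Lemma B.7, every triangle sufficiently close to a proper tripod is therefore a proper tripod.

Suppose that $(x_1,x_2,x_3)$ is a proper tripod and $(x_1,x_2,u)$ is a proper flat triangle. Take $x_2'\in[x_2,u]$ close to, but different from, $x_2$. Then $(x_1,x_2',x_3)$ is a proper tripod. So $[x_1,x_2]$ and $[x_1,x_2']$ each share an initial segment with $[x_1,x_3]$, and hence with each other. This is impossible in the flat triangle.

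*Step 2: if a proper flat triangle exists, then there is no proper tripod.* Let $P$ be its convex hull and let $a$ be an interior point of $P$. Every non-trivial segment in $P$ is a side of a proper flat triangle.

Let $x\ne a$. We claim that $(a,a',x)$ is proper for some $a'\in P$. If not, consider the points $a'$ on a small circle about $a$ in $P$. Each satisfies $a'\in[a,x]$ or $a\in[a',x]$, and at most one satisfies the former. Two antipodal points satisfying the latter form a proper tripod with $x$, contrary to Step 1. This proves the claim.

By Step 1 and Lemma B.7, this proper triangle $(a,a',x)$ is flat. Applying Step 1 to its side $[a,x]$, for arbitrary $x$, shows that every triangle with vertex $a$ is flat.

Now suppose that $(x_1,x_2,x_3)$ is a proper tripod with centre $e$, and choose $a\ne e$. Let $g_j$ be the derivative of $d(a,\cdot)^2$ at $e$ towards $x_j$. By (B.2), $g_j+g_k=0$ whenever $j\ne k$, so every $g_j$ is zero. Hence $d(a,\cdot)^2=d(a,e)^2+d(e,\cdot)^2$ on $[x_1,x_2]$. The flat triangle $(a,x_1,x_2)$ is therefore proper, contrary to Step 1.

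*Step 3: identification of $M$.* By Lemma B.7 and Step 2, either $M$ is a real tree or all its triangles are flat. In the latter case, (B.2) shows that each function $g=d(\cdot,x)^2-d(\cdot,x')^2$ is affine along geodesics. Jensen's inequality for $\pm g$ gives $g(b(w))=\sum_iw_ig(x_i)$.

Take $x=x_j$ and $x'=b(w)$, multiply by $w_j$, and sum over $j$. This yields
$$\sum_{i,j}w_iw_j\,d(x_i,x_j)^2=2\min_xQ_w(x).$$
The right side is concave on $\Delta_n$, being a minimum of linear functions. Hence $\sum_{i,j}\lambda_i\lambda_jd(x_i,x_j)^2\le0$ whenever $\sum_i\lambda_i=0$. This is Schoenberg's (1938) criterion for isometric embedding in a Hilbert space. The image is complete and geodesic, so it is closed and convex. This proves (iii).

Finally, suppose that $\log\mathcal R_n$ is always concave. Then (i) holds, and hence so does (iii). If $M$ contains a proper tripod, take three points on different legs, equidistant from its centre $e$. Then $\mathcal R_3(e)=1$.

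Any other interior point of $[x_1,x_2]$ requires one weight to exceed $\frac12$, and there $0<\mathcal R_3\le27/32$. So $\log\mathcal R_3$ is finite and discontinuous on the interior of this geodesic, which contradicts concavity. Thus all triangles are flat, and Step 3 applies. ∎

### B.3 Proof of Theorem 3.2

*Proof.* A flat small ball is isometric to a Euclidean ball, so its regions are convex. Conversely, suppose that all regions are convex. Fix $z\in M$ and a small $r_0>0$ such that $\exp_z$ embeds $\{|v|<r_0\}$ in $M$.

*Step 1: a boundary point with many representations.* Fix orthonormal $u,e\in T_zM$, and numbers $r>0$ and $s>0>s'$ such that $ru+se$ and $ru+s'e$ have length less than $r_0$. Let $v_1,\dots,v_m$ list the vectors
$$ru,\qquad ru+se,\qquad ru+s'e,\qquad ru\pm\varepsilon e_k,$$
where $(e_k)$ is an orthonormal basis of $u^\perp$ and $\varepsilon>0$ is small. Put $o=\exp_z(-ru)$ and $a_j=\exp_zv_j$. By Lemma B.1, $D=D_{1/2}(o;a_1,\dots,a_m)$ is convex.

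Let $\mathcal N=\{\nu\in\Delta_m:\sum_j\nu_jv_j=ru\}$. This convex set contains a vector with positive entries, so such vectors are dense in it. For every $\nu\in\mathcal N$ we have $z=b(\frac12,\frac12\nu)$.

If $w_0\ge\frac12$, the strictly convex function $\tau\mapsto Q_w(\exp_z\tau u)$ has derivative $2r(2w_0-1)\ge0$ at zero. Hence $x_\tau=\exp_z\tau u$ is not in $D$ for small $\tau>0$.

Let $y_\tau$ be a point of $D$ nearest to $x_\tau$, and let $\xi_\tau$ be the unit vector at $y_\tau$ pointing to $x_\tau$. Convexity and first variation give $\langle\xi_\tau,\log_{y_\tau}x\rangle\le0$ for all $x\in D$. Letting $\tau\downarrow0$ along a subsequence, we obtain a unit vector $\xi\in T_zM$ with
$$\langle\xi,\log_zx\rangle\le0\qquad(x\in D). \tag{B.3}$$

*Step 2: tangency.* Take $\nu\in\mathcal N$ with positive entries, and $\delta$ with $\sum_j\delta_j=0$. The curve $\tau\mapsto b(\frac12,\frac12(\nu+\tau\delta))$ lies in $D$ for small $\tau$ of either sign. Differentiating the equation for the mean, its velocity at $z$ is
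$$H_\nu^{-1}\sum_j\delta_jv_j,\qquad\text{where}\quad H_\nu=H(-ru)+\sum_j\nu_jH(v_j).$$
As $\delta$ varies, $\sum_j\delta_jv_j$ ranges over $u^\perp$. By (B.3), $\xi$ is orthogonal to $H_\nu^{-1}(u^\perp)$. Since $H_\nu$ is symmetric, $H_\nu u$ is parallel to $\xi$. By continuity this holds for all $\nu\in\mathcal N$.

For $\nu$ concentrated on $ru$, (A.1) gives $H_\nu u=2u$, so $\xi$ is parallel to $u$. It follows that $\sum_j\nu_j\langle e,H(v_j)u\rangle=0$ for all $\nu\in\mathcal N$. Taking $\nu$ supported on $ru+se$ and $ru+s'e$ yields
$$\frac{\langle e,H(ru+se)u\rangle}{s}=\frac{\langle e,H(ru+s'e)u\rangle}{s'}. \tag{B.4}$$

*Step 3: the Hessian is quadratic.* Fix a plane $\Pi\subset T_zM$. For $v\in\Pi$ with $0<|v|<r_0$, let $v^\circ\in\Pi$ be a unit vector orthogonal to $v$, and put
$$\varphi(v)=\frac{1-\langle H(v)v^\circ,v^\circ\rangle}{|v|^2}.$$
The operator $I-H(v)$ is symmetric and annihilates $v$. For an orthonormal basis $u,e$ of $\Pi$ we therefore have
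$$\langle e,H(ru+se)u\rangle=rs\,\varphi(ru+se).$$
By (B.4) and continuity, $\varphi$ is constant on every chord of the disc $\{|v|<r_0\}$ that misses the origin. Any two linearly independent vectors in the disc lie on such a chord, so $\varphi$ is constant.

By (A.1), the constant is one third of the sectional curvature of $\Pi$. As $\Pi$ is arbitrary,
$$H(v)=I-\tfrac13\mathrm{Rm}(\cdot,v)v\qquad(|v|<r_0). \tag{B.5}$$
This holds at every $z$, and $r_0$ may be chosen locally uniformly.

*Step 4: the curvature vanishes.* Fix a unit vector $u$ at $z$ and a small $\tau_0>0$. Let $\gamma$ be the unit-speed geodesic with $\gamma(\tau_0)=z$ and $\gamma'(\tau_0)=u$. In a parallel frame of $\gamma'^\perp$, write $J(\tau)$ for $\mathrm{Rm}(\cdot,\gamma')\gamma'$, and $S(\tau)$ for the Hessian of $d(\cdot,\gamma(0))$ at $\gamma(\tau)$.

By (B.5), $S=\tau^{-1}I-\tau J/3$. Substituting in the Riccati equation $S'+S^2+J=0$ gives
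$$3J'(\tau_0)=\tau_0J(\tau_0)^2 .$$
The operators $J(\tau_0)$ and $J'(\tau_0)$ depend only on $(z,u)$, whereas $\tau_0$ is any small positive number. So $J(\tau_0)^2=0$. Being symmetric, $J(\tau_0)$ vanishes. ∎

### B.4 Proof of Theorem 3.3

*Proof.* If all regions of a three-point sample are convex, then so is the closure of their increasing union. This closure is $b_L(\Delta_3)$, which contains the data and is planar by Lemma B.2(a).

(i) For the points (2.3) this contradicts Lemma B.2(b). Every open book with $p\ge2$ contains a convex copy of the two-dimensional book with three pages. In treespace, a sufficiently small ball about a point of a codimension-one stratum is isometric to a ball in a three-page book. A scaled copy of (2.3) can be used there.

(ii) Suppose that all regions are convex. Fix $z$ and orthonormal $u,e\in T_zM$. For small $\varepsilon$, the points $z$, $\exp_z\varepsilon u$ and $\exp_z\varepsilon e$ lie in a compact convex planar set $N_\varepsilon$.

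A closed connected convex set is a topological manifold with boundary whose interior is a smooth totally geodesic submanifold (Cheeger and Gromoll, 1972, Theorem 1.6). Here its dimension is two, since the points do not lie on a geodesic.

Choose an interior point $q_\varepsilon$ within $\varepsilon^2$ of $z$. The tangent plane to $N_\varepsilon$ at $q_\varepsilon$ contains the logarithms of the three points, so it converges to $\operatorname{span}(u,e)$ as $\varepsilon\to0$. Tangent planes of totally geodesic surfaces are invariant under the curvature tensor. Hence $\mathrm{Rm}(e,u)u$ is a multiple of $e$.

Thus $\mathrm{Rm}(\cdot,u)u$ is scalar on $u^\perp$ for every $u$, and all planes at $z$ have the same sectional curvature. By Schur's theorem, the curvature is constant.

Conversely, suppose that the curvature is constant. After scaling, $M$ is a convex ball in Euclidean space, the unit sphere or the hyperboloid. Take $L=d^2$, $-\cos d$ or $\cosh d$, respectively. In the first case $b_L$ is linear. In the other two, $b_L(w)$ is the radial projection of $\sum_iw_ix_i$ onto the model space. Radial projection maps segments to geodesics, so $b_L(K_n(c))$ is convex. ∎

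### B.5 Proof of Theorem 4.1

We use the standard ellipsoidal approximation of Euclidean EL regions (see Owen, 2001), and include a proof of the form needed.

**Lemma B.8.** *Let $Y_i\in\mathbb R^q$ be i.i.d. with finite covariance $\Omega$, and let $E_n=\{\sum_iw_iY_i:w\in K_n(c)\}$ with $c>0$. Almost surely, $\sqrt n(E_n-\bar Y_n)\to\{\Omega^{1/2}y:|y|^2\le c\}$ in Hausdorff distance.*

*Proof.* Fix $\xi$, and put $z_i=n^{-1/2}\langle\xi,Y_i-\bar Y_n\rangle$ and $s^2=\xi^\top\Omega\xi$. Then $\sum_i z_i=0$. Almost surely, $\sum_i z_i^2\to s^2$ and $\max_i|z_i|\to0$.

With $q_i=nw_i$, the support function at $\xi$ is the maximum of $\sum_iq_iz_i$ subject to $\sum_iq_i=n$ and $\sum_i(q_i-1-\log q_i)\le c/2$. For $\theta>0$ and large $n$,
$$\theta q_iz_i\le q_i-1-\log q_i-\log(1-\theta z_i).$$
So its upper limit is at most $\inf_\theta(c+\theta^2s^2)/(2\theta)=s\sqrt c$.

If $\theta^2s^2<c$, then $q_i=1+\theta z_i$ is eventually feasible, and its value tends to $\theta s^2$. Hence the limit is $s\sqrt c$. Convergence of the support functions on a countable dense set of $\xi$ gives the result. ∎

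*Proof of Theorem 4.1.* Apply Lemma B.8 to the first coordinate of $F_j(x_i)$ for each $j\ne k$. Almost surely, for large $n$, we have $h_j(w)<0$ for all $w\in K_n(c)$ and all $j\neq k$. By (2.2), $\mathcal C_n(c)$ is then the subset $\pi(E_n)$ of page $k$, where $E_n$ is formed from $Y_i=F_k(x_i)$ and
$$\pi(h,u)=(\max(h,0),u).$$

Translation along the spine and scaling commute with $\pi$, so we may replace $E_n$ by $E_n'=\sqrt n(E_n-\mathbb EY_1)$. By Lemma B.8, the central limit theorem and Skorokhod's representation, we may assume that almost surely
$$E_n'\to E=\{y:(y-Z)^\top\Omega^{-1}(y-Z)\le c\},\qquad Z\sim N(0,\Omega).$$

Put $\sigma^2=\Omega_{hh}$. The greatest height $h$ in $E$ is $Z_h+\sigma\sqrt c$. For a unit vector $\xi\in\mathbb R^{p-1}$, the unique maximiser of $\langle\xi,u\rangle$ over $E$ has height
$$Z_h+\sqrt c\,\Omega_{hu}\xi\big/(\xi^\top\Omega_{uu}\xi)^{1/2}.$$
The minimum of these heights over $\xi$ is $Z_h-\rho\sigma\sqrt c$. Outside a null set there are three cases.

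*Case $Z_h<-\sigma\sqrt c$.* Eventually $E_n'\subset\{h<0\}$, where $\pi$ is linear. So $\pi(E_n')$ is convex.

*Case $Z_h>\rho\sigma\sqrt c$.* Since $E$ is strictly convex, the maximisers over $E_n'$ converge to those over $E$, uniformly in $\xi$. Eventually they all have positive height.

Take $(h,u)\in E_n'$ with $h<0$. For each $\xi$, the segment from $(h,u)$ to a maximiser crosses the spine at a point $(0,u')\in E_n'$ with $\langle\xi,u'\rangle\ge\langle\xi,u\rangle$. By separation, $(0,u)\in E_n'$. Hence $\pi(E_n')=E_n'\cap\{h\ge0\}$, which is convex.

*Case $-\sigma\sqrt c<Z_h<\rho\sigma\sqrt c$.* For some $\xi$, the maximiser $(h^*,u^*)$ over $E$ has $h^*<0$. By its uniqueness, $(0,u^*)$ lies in $\pi(E)$ but not in $E$. Join this point to a point of $E$ with positive height.

Interior points of this segment near $(0,u^*)$ have positive height and lie outside $E$, so they lie outside $\pi(E)$. Thus $\pi(E)$ is not convex. Since $\pi(E_n')\to\pi(E)$, neither is $\pi(E_n')$ for large $n$.

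The last case has probability $\Phi(\rho\sqrt c)-\Phi(-\sqrt c)$, as required. ∎

### B.6 Proof of Proposition 5.1

*Proof.* Put $G(x,w)=Q_w(x)-\min_yQ_w(y)$. This function is continuous, non-negative and convex in $w$. It vanishes exactly when $b(w)=x$.

For $x\in\mathcal C_n(c)$ and $0<s\le1$, let $w(x,s)$ minimise
$$(1-s)G(x,w)+s\Lambda(w)$$
over $K_n(c)$. Since $\Lambda$ is strictly convex, the minimiser is unique, and by compactness it is continuous in $(x,s)$. Define $\Gamma(x,s)=b(w(x,s))\in\mathcal C_n(c)$ and $\Gamma(x,0)=x$. Then $\Gamma(x,1)=\Gamma(\bar x_n,s)=\bar x_n$.

Comparison with the weights attaining $\mathcal R_n(x)$ gives
$$(1-s)G(x,w(x,s))+s\Lambda(w(x,s))\le-2s\log\mathcal R_n(x)\le sc .$$
Hence $\mathcal R_n(\Gamma(x,s))\ge\mathcal R_n(x)$.

If $(x^k,s_k)\to(x,0)$ with $s_k>0$, the same inequality shows that every limit point $w$ of $w(x^k,s_k)$ has $G(x,w)=0$. So $\Gamma(x^k,s_k)\to x$, and $\Gamma$ is continuous. The argument is unchanged for an admissible loss. ∎
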